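# A doubly logarithmic bound for inexact column generation with small integer columns and a Slater point

Claude

*Autonomous unpublished manuscript*

**Abstract** We study column generation with an oracle that may return any violated column and may overlook violations up to an unknown level $\eta$. The $m$-dimensional columns are distinct integer vectors with entries bounded by $\Delta$. The dual feasible set contains a known cube of radius $\rho$ and lies in the concentric cube of radius $\kappa\rho$. We give a randomized method that, with high probability, brings the normalized duality gap down to $\max\{\varepsilon,\eta\}$ in $\operatorname{poly}(m,\Delta,\kappa)\log\log(\rho/\varepsilon)$ calls. For $\eta=0$ and $L$-bit data it finds exact solutions in $\operatorname{poly}(m,\Delta,\kappa)\log L$ expected calls, whereas the classical bounds are linear in $L$. For covering problems with positive costs, moving the Slater point replaces the dependence on $\kappa$ by a term logarithmic in the cost range. Lower bounds show that the double logarithm is needed, as is polynomial dependence on $\kappa$ and on $\Delta$.

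**Keywords** Column generation · Inexact oracle · Slater point · Oracle complexity · Randomized algorithms

**Mathematics Subject Classification** 90C05 · 90C25 · 90C60

## 1 Introduction

Our subject is the pair of linear programs

$$\min\ c\lambda,\quad A\lambda=d,\quad \lambda\ge0, \tag{1.1}$$

$$\max\ ud,\quad u\in U:=\{u\in\mathbb R^m: uA\le c\}, \tag{1.2}$$

with common value $z^*$. Prices $u$ are rows. We write $\|\cdot\|$ for the maximum norm, $\mathbb B$ for its unit ball and $\log$ for the binary logarithm. The vector $d$ is rational, with $\|d\|=1$.

The $2m$ columns $\pm e_k$ are known, together with their costs. They serve as artificial and surplus columns, and they confine $u$ to a box $C$. The other columns are hidden and may be exponentially many. They are *distinct integer vectors with $\|A_i\|\le\Delta$*. Put $h(u):=\max_i(uA_i-c_i)$.

Given $u\in C$, the oracle does one of two things:

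- it *rejects* $u$ and delivers some $(A_i,c_i)$ with $uA_i>c_i$;
- it *passes* $u$, in which case

$$h(u)\le\eta. \tag{1.3}$$

The number $\eta\ge0$ is fixed but unknown. Answers may depend on the whole past, and the column delivered may be the least violated one. Outside $C$ we reject $u$ ourselves, with a known column.

This covers the column generation oracle of Kiwiel and Lemaréchal [12, Sect. 3], which picks an arbitrary column. Then $\eta$ need only bound its errors at the calls that find no violation. For $\eta=0$ we have the usual separation oracle.

As in [12], a Slater point $u^0$ is available. We measure its quality by a known $\rho>0$ and a known integer $\kappa$ such that

$$u^0+\rho\mathbb B\subset U\subset C\subset u^0+\kappa\rho\mathbb B. \tag{1.4}$$

The bundle method of [12] interpolates its iterates toward $u^0$ and reaches the noise level asymptotically. Its authors suspect that efficiency depends strongly on $u^0$, and they ask whether $u^0$ should be improved during the run [12, Sect. 3.2]. We study these questions for arbitrary algorithms.

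1. With high probability, a gap of $\max\{\varepsilon,\eta\}$ is reached in $\operatorname{poly}(m,\Delta,\kappa)\log\log(\rho/\varepsilon)$ calls (Theorem 5.6). For $\eta=0$ and $L$-bit data, exact solutions take $\operatorname{poly}(m,\Delta,\kappa)\log L$ expected calls (Theorem 6.1).
2. For covering problems with $\eta=0$ and $L$-bit costs in $[c_{\min},c_{\max}]$, $c_{\min}>0$, one move of $u^0$ gives the bound $\operatorname{poly}(m,\Delta)\,(\log L+\log(c_{\max}/c_{\min}))$ (Theorem 6.3).
3. The double logarithm cannot be removed, even for 0/1 columns and $\kappa=8m$. In general, no way of moving $u^0$ avoids a polynomial dependence on $\kappa$ (Theorem 7.2).

Section 2 explains the ideas and their antecedents. Section 3 prepares the master problem. The method is stated in Sect. 4 and analyzed in Sect. 5. Section 6 treats exact solutions, and Sect. 7 contains the lower bounds.

## 2 Main ideas and earlier work

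### 2.1 The cost of a digit

For general convex constraints, accuracy $\varepsilon$ requires of the order of $m\log(1/\varepsilon)$ calls [14]. For linear programs, the ellipsoid method gives exact solutions with a bound linear in $L$ [9]. Tardos [17] removed the dependence on $c$ and $d$ when all columns are listed. In the oracle setting, Frank and Tardos [8] removed the dependence on $d$, but not on $c$.

Dadush, Végh and Zambelli [6] use $O(m^2\log(m/\delta_M))$ separation calls. Here $\delta_M$ is a condition number of $(A,c)$, and $\log(1/\delta_M)$ can be of order $L$. They also rule out any bound in terms of $m$ and a condition number of $A$ that ignores repeated columns. Their upper bound holds without our restrictions. When $\Delta$ and $\kappa$ are polynomial in $m$, we improve its worst-case dependence on $L$ exponentially, at the price of a larger polynomial in $m$.

### 2.2 Interpolation selects the column

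Interpolation toward an interior point restores feasibility in [12, 15] and yields stronger cuts in [3]. We use it to take the choice of column away from the oracle.

Perturb a price at random and bisect the segment joining it to $u^0$. Just outside $U$, only one facet is likely to be violated, so the oracle has to report its normal. This is a form of the isolation lemma [13]; see also [2].

### 2.3 Skipping scales

Let $u^*$ be optimal. At distance $\tau$ from $u^*$, only columns with correspondingly small slack at $u^*$ can be seen. An unhelpful oracle reports those that become irrelevant first as $\tau$ decreases.

Randomly selected columns last longer. We construct a monotone potential, with polynomially bounded logarithm, that grows whenever such columns are likely to become irrelevant. One restricted master problem then jumps over a whole range of scales on which the potential is almost constant, however long that range is. Finding the scale reached is a bisection on an exponent, which gives the double logarithm.

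The potential was suggested by the smoothed count of Pareto optima in [1]. Solving a sampled subproblem recalls Clarkson's method [5], which needs access to all the constraints.

## 3 The master problem

Until the end of Sect. 5 we translate and scale so that $u^0=0$ and $\rho=1$. We discard zero columns and those with $c_i>\kappa\|A_i\|_1$, since they are never violated on $C$. By (1.4),

$$1\le\|A_i\|_1\le c_i\le m\Delta\kappa .$$

Set

$$g_i:=A_i/c_i,\qquad \sigma(u):=\max_i ug_i .$$

Then $U=\{\sigma\le1\}$ and $\|g_i\|_1\le1$, so $\sigma$ is 1-Lipschitz. Every passed point has $\sigma(u)\le1+\eta$.

A ray from the origin carries at most $\Delta+1$ columns. On each such ray we choose one with the longest $g_i$ and call it the *leader*. The leaders suffice to define $\sigma$.

**Lemma 3.1** *Distinct leaders satisfy $\|g_i-g_k\|\ge\delta:=1/(2m\Delta^2\kappa)$.*

*Proof* If they point in opposite directions, the distance is at least $\|g_i\|\ge\delta$. Otherwise $[A_i\ A_k]$ has a nonzero $2\times2$ minor. The corresponding minor of $[g_i-g_k\ \ A_k]$ has modulus at least $1/c_i$ and at most $2\Delta\|g_i-g_k\|$. □

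Next we make the optimum unique and sharp. Put $\Theta:=m!\Delta^m$.

**Lemma 3.2** *One can compute in polynomial time a vector $\tilde d$ with $\|\tilde d\|=1$ and an integer $\Gamma_0\ge2$, with $\log\Gamma_0\le\operatorname{poly}(m,\log\Delta)$, such that every basis $B$ with $B^{-1}\tilde d\ge0$ has the following properties.*

1. *$B^{-1}d\ge0$.*
2. *If $t\ge0$, $x\tilde d\ge-t$ and $xA_i\le t$ for all columns of $B$, then $\|x\|\le\Gamma_0t$.*

*Proof* The algorithm of [8] gives an integer vector $\bar d$ with $\|\bar d\|\le2^{4m^3}(\Theta+1)^{m(m+2)}$ such that $z\bar d$ and $zd$ have the same sign for all integer rows $z$ with $\|z\|_1\le\Theta$. Put

$$d':=(\Theta+1)^m\bar d+\big(1,\Theta+1,\dots,(\Theta+1)^{m-1}\big)^\top,\qquad\tilde d:=d'/\|d'\|.$$

For each such $z\ne0$, the integer $zd'$ is nonzero. It has the sign of $zd$ whenever $zd\neq0$.

Apply this to the rows of the adjugate of $B$. We obtain (1), and we see that the entries of $\lambda:=B^{-1}\tilde d$ lie between $1/(\Theta\|d'\|)$ and $\Theta$.

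Under the hypotheses of (2),

$$\lambda_i\,xA_i=x\tilde d-\sum_{k\ne i}\lambda_k\,xA_k\ge-m\Theta t .$$

Hence $\|xB\|\le m\Theta^2\|d'\|t$. Cramer's rule gives (2) with $\Gamma_0:=2m\Theta^3\|d'\|$. □

Set $\Gamma:=m\Delta\kappa\Gamma_0$. With $\Gamma$ in place of $\Gamma_0$, part (2) also holds under the hypothesis $xg_i\le t$.

A *bundle* $J$ is a set of columns containing the known ones. By Lemma 3.2, maximizing $u\tilde d$ subject to the constraints of $J$ has a unique solution $u_J$. An optimal basis for $\tilde d$ is also optimal for $d$. We denote by $\lambda_J$ its basic solution for $d$, so that

$$A\lambda_J=d,\qquad\lambda_J\ge0,\qquad c\lambda_J=u_Jd .$$

When $J$ contains all columns we write $u^*$ for $u_J$. Note that $\sigma(u^*)=1$.

## 4 The method

We use three standard tools.

**(E)** *Ellipsoids* [9, Sect. 3.2]. Start the central-cut ellipsoid method from a Euclidean ball of radius $R\ge2r$. After $O(m^2\log(R/r))$ cuts, the ellipsoid has smaller volume than a ball of radius $r$. It contains every point of the initial ball that satisfies all the cuts. Polynomial precision suffices.

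**(S)** *Sampling* [7]. Let a convex body $K$ with $\mathbb B/m\subset K\subset2\Gamma\mathbb B$ be given by an exact membership oracle, and let $\zeta>0$. There is a randomized algorithm that uses at most $Q=\operatorname{poly}(m,\log\Gamma,1/\zeta)$ operations and queries. Its output can be coupled with a uniform point of $K$ so that the two are within distance $\zeta$ with probability at least $1-\zeta$.

**(N)** *Nets* [4, 10]. There is an integer $N=O(m^2\log2m)$ with the following property. With probability at least $7/8$, a sample of $N$ independent points from any finitely supported distribution on $\mathbb R^m$ meets every open homogeneous halfspace of probability at least $1/(12m)$.

The parameters of the method are

$$q:=\lfloor\log3\Gamma\rfloor,\quad\Omega:=4\Gamma,\quad\omega:=\frac1{64m^2},\quad\beta:=\frac{\omega\delta^2}{32mN},\quad\zeta:=\frac\beta{32},$$

$$\nu:=\frac{\zeta^2}{5\cdot2^Q},\qquad T:=8m\kappa\Gamma\Omega,\qquad\Lambda:=\frac{\Gamma T}\nu .$$

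The numbers $N$, $q$, $1/\beta$, $Q$ and $\log\Lambda$ are polynomial in $m,\Delta,\kappa$. For $x,z,\xi\in\mathbb R^m$ define

$$y:=x+\frac{x-z}m,\qquad r_j:=y+2^j\omega\xi\quad(j=0,\dots,q). \tag{4.1}$$

Every column delivered is added to $J$. The *center* $\hat u$ maximizes $u\tilde d$ among the points passed so far, the origin included. It is kept fixed during Step 3. There, *test $(r,t)$* means an oracle call at the interpolated point

$$\frac{\hat u+\tau r}{1+\tau t}. \tag{4.2}$$

**Algorithm 4.1** A tolerance $0<\varepsilon\le1/4$ is given.

**Step 0** (*Initiation*). Let $J$ consist of the known columns. Set $\gamma:=m\kappa$ and $\bar k:=\lceil\log(m\kappa/\varepsilon)\rceil$.

**Step 1** (*Scale search*). Compute $\bar u:=u_J$. By bisection, find $k\in\{0,\dots,\bar k\}$ such that $(1-2^{-k})\bar u$ is passed, and either $k=\bar k$ or $(1-2^{-k-1})\bar u$ is rejected. Set $\gamma:=\min\{\gamma,m\kappa2^{-k}\}$. If $\gamma\le\varepsilon$, stop. Otherwise set $\tau:=\gamma/T$.

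**Step 2** (*Polishing*). For $e=\tilde d$ and for $e=d$, run (E) from the ball of radius $2m\Gamma\gamma$ about $\hat u$, down to radius $\chi:=\gamma/(2m\kappa\Lambda)$. Call the oracle at each ellipsoid center $v$. Cut with the delivered column if $v$ is rejected, and with $ue\ge ve$ if it is passed. After both runs set $\gamma:=\gamma/\Lambda$.

**Step 3** (*Probing*). Perform $N$ trials, each as follows.

- (a) Choose $t$ uniformly in $\{1+\nu,1+2\nu,\dots,1+\zeta\}$. Run (S), declaring $x$ a member if $x\tilde d\ge-1$ and test $(x,t)$ is passed. Do this twice, independently, to get points $x'$ and $z'$.
- (b) Choose $\xi$ uniformly in $\mathbb B$. Use enough of its digits to evaluate (4.1) at $(x',z',\xi)$ within $\zeta$. Call the results $r'_0,\dots,r'_q$.
- (c) For each $j$, bisect over the multiples of $\beta/8$ in $[0,2\Omega]$ to find $t$ such that test $(r'_j,t)$ is rejected and test $(r'_j,t+\beta/8)$ is passed. Let $i$ be the column delivered at $t$, and put $p:=\hat u+\tau r'_j$. Call the oracle at $p/(pg_i)$. If this point is rejected, replace $i$ by the new column and repeat, making at most $\Delta+1$ such calls.

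**Step 4** (*Loop*). Return to Step 1. □

Some comments on the method follow.

1. A bisection only maintains one passed and one rejected endpoint. It does not require consistent answers.
2. A run of (S) is abandoned after $Q$ operations. A bisection in Step 3 is abandoned if its endpoints do not give the required answers.
3. Consequently, whatever the noise, one *round* of Steps 1–3 makes
$$\operatorname{poly}(m,\Delta,\kappa)+O(\log\log(1/\varepsilon)) \tag{4.3}$$
calls. For rational data the other work is polynomial in $m,\Delta,\kappa,\log(1/\varepsilon)$ and the bit length of the data.
4. The polynomials have high degree, and we make no claim of practical efficiency.

## 5 Convergence

### 5.1 Certificates in the presence of noise

Say that $P(t)$ holds if, for each $e\in\{d,\tilde d\}$, some passed point $v$ satisfies $(u_J-v)e\le t$. Both restricted optimal values decrease as $J$ grows, so $P(t)$ stays true once it holds.

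Suppose that $P(t)$ holds and $\eta\le t$. For a bundle $J'\supset J$, apply Lemma 3.2(2) to $x=\hat u-u_{J'}$ and an optimal basis of $J'$. This gives

$$\|\hat u-u_{J'}\|\le\Gamma t,\quad\text{and in particular}\quad\|\hat u-u^*\|\le\Gamma t. \tag{5.1}$$

**Lemma 5.1** *Property $P(\max\{\gamma,\eta\})$ holds after every step. If Step 1 does not stop, it ends with*

$$\gamma\le2m\kappa\,(\sigma(\bar u)-1). \tag{5.2}$$

*Proof* On $C$ we have $|ue|\le m\kappa$. So the origin establishes the property in Step 0, and the point $(1-2^{-k})\bar u$ preserves it in Step 1.

If Step 1 does not stop, then $k<\bar k$. The rejection gives $(1-2^{-k-1})\sigma(\bar u)>1$, whence $2^{-k-1}<\sigma(\bar u)-1$. This proves (5.2).

In Step 2 there is nothing to prove if $\gamma<\eta$, so let $\gamma\ge\eta$. Let $J'$ be the bundle after the run for $e$, and put $D:=(1-\chi)u_{J'}+\chi\mathbb B$. By convexity, $D$ satisfies all constraints of $J'$. Its points are within $2\kappa\chi=\gamma/(m\Lambda)$ of $u_{J'}$, so by (5.1) it lies in the initial ball.

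The final ellipsoid is too small to contain $D$. Some point of $D$ was therefore removed by the cut at a passed point $v$. It follows that $ve\ge u_{J'}e-\gamma/\Lambda$. □

### 5.2 Ideal trials

Put $s_i:=1-u^*g_i\ge0$. For $\tau>0$ define

$$\ell_i(r):=rg_i-\frac{s_i}\tau,\qquad G_\tau(r):=\max_i\ell_i(r)=\frac{\sigma(u^*+\tau r)-1}\tau,$$

$$K_\tau:=\{x:\ x\tilde d\ge-1,\ G_\tau(x)\le1\}.$$

The function $G_\tau$ is convex and 1-Lipschitz, and it vanishes at $0$. As $\tau$ decreases, $G_\tau$ decreases and $K_\tau$ grows. The columns of an optimal basis have $s_i=0$, so Lemma 3.2 yields

$$\mathbb B/m\subset K_\tau\subset\Gamma\mathbb B. \tag{5.3}$$

An *ideal trial* draws $x,z$ uniformly from $K_\tau$ and $\xi$ uniformly from $\mathbb B$, all independently, and forms (4.1). Then $\|y\|\le3\Gamma$ and $\|r_j\|<\Omega$.

The trial is *active* if $G_\tau(y)\ge1$. In that case its *level* is the $j\le q$ with $2^j\le G_\tau(y)<2^{j+1}$, and

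$$\tfrac12\le2^{-j}G_\tau(r_j)\le3. \tag{5.4}$$

Its *winner* is the leader maximizing $\ell_i(r_j)$, with ties broken by index. The winner is *isolated* if it exceeds every other leader at $r_j$ by more than $2^j\beta$.

The next three lemmas concern $N$ independent ideal trials at a fixed $\tau$. Write $K:=K_\tau$ and $V:=\operatorname{vol}K$.

**Lemma 5.2** *With probability at least $7/8$, the cone generated by the winners contains $\tilde d$.*

*Proof* Fix a Euclidean unit row $\theta$ with $\theta\tilde d>0$. We show that one trial has a winner $i$ with $\theta g_i>0$ with probability at least $1/(12m)$. The lemma then follows from (N) and Farkas' lemma, with inactive trials counted as the zero vector.

Let $a(z)$ be the distance from $z$ to the boundary of $K$ in direction $\theta$. Let $S$ be the $(m-1)$-volume of the projection of $K$ along $\theta$, and let $b(\cdot)$ be the chord length over that projection. By the Cauchy–Schwarz inequality,

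$$\mathbb E\,a(z)=\frac1{2V}\int b^2\ge\frac V{2S}.$$

Given $z$, the point $y$ is uniform on $K+(K-z)/m$, a set of volume at most $3V$. This set contains $K+[0,a(z)/m]\theta$. The part of the latter outside $K$ has volume $a(z)S/m$, whose mean is at least $V/(2m)$.

Put $\vartheta:=8\omega=1/(8m^2)$. The shell $(1+\vartheta)K\setminus K$ has volume at most $V/(4m)$. Hence, with probability at least $1/(12m)$,

$$y=x^\circ+t\theta\ \text{ with }x^\circ\in K,\ t\ge0,\qquad y\notin(1+\vartheta)K.$$

In this event $y\tilde d\ge-1$, so $G_\tau(y/(1+\vartheta))>1$. Convexity gives $G_\tau(y)>1+\vartheta$, and the trial is active. Its winner satisfies

$$\ell_i(y)\ge G_\tau(y)-2\cdot2^j\omega\ge(1-\vartheta/4)G_\tau(y)>1\ge\ell_i(x^\circ).$$

Thus $\theta g_i>0$. □

**Lemma 5.3** *With probability at least $7/8$, all winners are isolated.*

*Proof* Fix $x,z$ giving an active trial, and hence fix its level $j$. Suppose the winner is not isolated. By Lemma 3.1, some leader within $2^j\beta$ of it differs from it by at least $\delta$ in some coordinate $k$.

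Fix $k$ and the other coordinates of $\xi$. The function $\varphi(\xi_k):=2^{-j}G_\tau(r_j)$ is convex on $\mathbb R$, with slopes in $[-\omega,\omega]$. Put $H:=2\beta/(\omega\delta)$. At a value $t=\xi_k$ where such a leader exists, the two affine pieces show that

$$\varphi(t+H)+\varphi(t-H)-2\varphi(t)\ge\omega\delta H-\beta=\beta .$$

The left side is nonnegative everywhere. Its integral over $\mathbb R$ is $H^2$ times the total change of slope, hence at most $2\omega H^2$. These values of $t$ therefore have measure at most $8\beta/(\omega\delta^2)$.

Summing over $k$, one trial has a nonisolated winner with probability at most $4m\beta/(\omega\delta^2)=1/(8N)$. □

### 5.3 The potential

Let $\psi(t):=\min\{4,\max\{1,4-t\}\}$. Recalling that (4.1) does not involve $\tau$, define

$$\Phi(\tau):=\sum_{j=0}^q\int_{K_\tau\times K_\tau}\mathbb E_\xi\,\psi\big(2^{-j}G_\tau(r_j)\big)\,dx\,dz .$$

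As $\tau$ decreases, both the domain and the positive integrand grow, so $\Phi$ grows. Moreover,

$$(q+1)V^2\le\Phi(\tau)\le4(q+1)V^2. \tag{5.5}$$

By (5.3), any two values of $\Phi$ have ratio at most $4(m\Gamma)^{2m}$.

Set $\alpha:=\beta/(32(q+1)N)$ and

$$\tau^\sharp:=\sup\{\tau'\in(0,\tau]:\ \Phi(\tau')\ge(1+\alpha)\Phi(\tau)\},$$

with $\sup\emptyset:=0$.

**Lemma 5.4** *With probability at least $7/8$, every isolated winner has $s_i\le\Omega\tau^\sharp$.*

*Proof* A winner has $\ell_i(r_j)>0$, hence $s_i<\Omega\tau$. So we may assume $\tau^\sharp<\tau$. Take $\tau'\in(\tau^\sharp,\tau]$, and let $\pi$ be the probability that one trial has an isolated winner with $s_i>\Omega\tau'$.

In that event, replacing $\tau$ by $\tau'$ makes the winner's value at $r_j$ negative and raises no other value. By isolation and (5.4),

$$2^{-j}G_{\tau'}(r_j)\le2^{-j}G_\tau(r_j)-\beta ,$$

and the corresponding value of $\psi$ rises by at least $\beta$. No term of the integrand falls. Therefore

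$$\beta V^2\pi\le\Phi(\tau')-\Phi(\tau)<\alpha\Phi(\tau)\le4\alpha(q+1)V^2,$$

so $\pi\le1/(8N)$. Let $\tau'$ decrease to $\tau^\sharp$ and sum over the trials. □

### 5.4 Synthesis

Call a round *final* if it stops in Step 1, or if its Step 2 ends with $\gamma\le\eta$. After a final round, $P(\max\{\varepsilon,\eta\})$ holds by Lemma 5.1.

**Proposition 5.5** *Consider a round that is not final, and condition on everything before its Step 3. With probability at least $1/2$, either the next round is final, or its scale $\tau^+$ satisfies $\Phi(\tau^+)\ge(1+\alpha)\Phi(\tau)$.*

*Proof* After Step 2 we have $\eta<\gamma=\nu\tau/\Gamma$. By (5.1), $\|\hat u-u^*\|\le\nu\tau$. Also $2\eta\le\nu\tau$ and $2\Omega\tau\le1$. Hence test $(r,t)$, for $0\le t\le2\Omega$, satisfies

$$\text{column $i$ is violated at (4.2)}\ \Rightarrow\ \ell_i(r)>t-\nu, \tag{5.6}$$

$$\text{the test is passed}\ \Rightarrow\ G_\tau(r)\le t+2\nu. \tag{5.7}$$

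*Coupling with ideal trials.* In Step 3(a), consider the body $K^t:=\{x:x\tilde d\ge-1,\ G_\tau(x)\le t\}$. It satisfies $K\subset K^t\subset tK$. By (5.6) and (5.7), a membership query $x$ for $K^t$ is answered correctly unless $|G_\tau(x)-t|\le2\nu$.

Once its random bits are fixed, (S) has at most $2^Q$ possible queries. Each is doubtful for at most five values of $t$. So, except with probability $5\cdot2^Q\nu/\zeta=\zeta$, all answers are correct whatever the oracle does.

The uniform laws on $K^t$ and $K$ differ by at most $m\zeta$ in total variation. We can thus couple the actual trials with $N$ independent ideal trials so that, except with probability $2N(m+2)\zeta\le1/8$,

$$\|r'_j-r_j\|\le4\zeta=\beta/8\quad\text{for all trials and all }j .$$

With probability at least $1/2$, this holds together with the conclusions of Lemmas 5.2–5.4. Assume from now on that it does.

*Recovery of the winners.* Take an active trial, with level $j$ and winner $w$. By (5.4), (5.6) and (5.7), test $(r'_j,0)$ is rejected and test $(r'_j,2\Omega)$ is passed. So Step 3(c) finds a value $t$. Every column $i$ violated in test $(r'_j,t)$ satisfies

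$$\ell_i(r_j)>G_\tau(r_j)-\tfrac\beta8-3\nu-\tfrac\beta4>G_\tau(r_j)-\beta .$$

The leader of such a column is violated too. By isolation, that leader is $w$.

Each replacement in Step 3(c) strictly increases $pg_i$. The new column is thus also violated in test $(r'_j,t)$, and it lies on the ray of $w$. After at most $\Delta$ replacements, $p/(pg_i)$ is passed. Then $g_i=\mu g_w$ with $1/(1+\eta)\le\mu\le1$, so

$$s_i=1-\mu+\mu s_w\le\eta+\Omega\tau^\sharp=:s .$$

*Progress.* The recovered columns generate a cone containing $\tilde d$. By Carathéodory's theorem, $\tilde d$ is a nonnegative combination of linearly independent ones. These form a basis, since the proof of Lemma 3.2 shows that no basis representation of $\tilde d$ has a zero entry.

In the next round, $x:=\bar u-u^*$ satisfies $x\tilde d\ge0$, and $xg_i\le s$ on that basis. Hence $\sigma(\bar u)-1\le\|x\|\le\Gamma s$. By (5.2), Step 1 either stops or ends with

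$$\gamma\le2m\kappa\Gamma(\eta+\Omega\tau^\sharp).$$

Suppose it does not stop. If $\Omega\tau^\sharp\le\eta$, then $\gamma/\Lambda\le\eta$ and the round is final. Otherwise $\tau^+=\gamma/T\le\tau^\sharp/2$. Monotonicity of $\Phi$ and the definition of $\tau^\sharp$ finish the proof. □

We state the main result in the original coordinates.

**Theorem 5.6** *Let the hidden columns be distinct integer vectors with $\|A_i\|\le\Delta$. Assume (1.3), (1.4), $\|d\|=1$ and $0<\varepsilon\le\rho/4$. Without knowing $\eta$, Algorithm 4.1, limited to polynomially many rounds, makes at most*

$$\operatorname{poly}(m,\Delta,\kappa)\,\log\log(\rho/\varepsilon)$$

*oracle calls. It produces $\lambda$ feasible in (1.1) and $u\in C$ with $h(u)\le\eta$. With probability at least $1-2^{-m}$,*

$$c\lambda-ud\le\max\{\varepsilon,\eta\}.$$

*In that case $c\lambda\le z^*+\|\lambda^*\|_1\eta+\max\{\varepsilon,\eta\}$ for every optimal $\lambda^*$.*

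*Proof* The scale $\tau$ never increases, so $\Phi(\tau)$ never decreases. Before the first final round, the event of Proposition 5.5 can therefore occur at most

$$R:=1+\big\lceil\log_{1+\alpha}\big(4(m\Gamma)^{2m}\big)\big\rceil=\operatorname{poly}(m,\Delta,\kappa)$$

times. The number of rounds before the first final one is stochastically dominated by the waiting time for $R$ heads of a fair coin. Its mean is at most $2R$. By Hoeffding's inequality it exceeds $8(R+m)$ with probability at most $2^{-m}$.

Allow $8(R+m)+1$ rounds. Output $\lambda_J$ and the passed point with the largest $ud$. The bound on the calls follows from (4.3), and the bound on the gap from Lemma 5.1. Finally, $ud=uA\lambda^*\le z^*+\eta\|\lambda^*\|_1$. □

The term $\|\lambda^*\|_1\eta$ is the counterpart of the asymptotic primal error in [12, Theorem 6.2].

## 6 Exact solutions

In this section $\eta=0$. The oracle remains free to deliver any violated column. A rational number has *$L$ bits*, $L\ge2$, if its numerator and denominator are below $2^L$ in modulus.

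**Theorem 6.1** *In the setting of Theorem 5.6, let $\eta=0$, and let the costs, $\rho$ and the entries of $u^0$ have $L$ bits. Then an optimal basis of (1.1), and hence exact solutions of (1.1) and (1.2), can be found with $\operatorname{poly}(m,\Delta,\kappa)\log L$ expected calls. The answer is always correct.*

*Proof* In the original coordinates, the entries of each $u_J$ have a common denominator at most $\Theta2^{mL}$. So $u_J\ne u^*$ implies $\|u_J-u^*\|\ge\varepsilon_0:=\Theta^{-2}2^{-2mL}$.

Run the algorithm with $\varepsilon:=\min\{\rho/4,\varepsilon_0/(2\Gamma_0)\}$ and no limit on the rounds. It stops after at most $2R+1$ rounds on average, and $\log\log(\rho/\varepsilon)=O(\log(m\Delta L))$.

Passed points are feasible, so $(u_J-u^*)\tilde d\le\varepsilon$ at the end. Lemma 3.2, applied to $x=u^*-u_J$, gives $\|u_J-u^*\|\le\Gamma_0\varepsilon<\varepsilon_0$. Thus $u_J=u^*$, and the optimal basis of $J$ is optimal in (1.1). □

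**Remark 6.2** Only Step 1 depends on $L$. Suppose the delivered column always attains a known fraction $\phi\in(0,1]$ of the largest violation. One call at $\bar u$ then either proves optimality or confines the exponent $k$ to an interval of length $O(\log(2m\Delta\kappa/\phi))$. Dropping $\bar k$ and $\varepsilon$, we obtain exact solutions in $\operatorname{poly}(m,\Delta,\kappa)\log\log(4/\phi)$ expected calls, whatever the length of the costs.

In covering problems, a Slater point near the origin is poorly centered when the costs have different magnitudes. Moving it once reduces the effect of the cost range from polynomial to logarithmic.

**Theorem 6.3** *Consider a feasible problem $\min\{c\lambda:A\lambda\ge d,\ \lambda\ge0\}$ with distinct columns in $\{0,\dots,\Delta\}^m$ and $d$ rational. Let the costs lie between known bounds $0<c_{\min}\le c_{\max}$, all these numbers having $L$ bits. Given a separation oracle for nonnegative prices, the problem can be solved exactly with*

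$$\operatorname{poly}(m,\Delta)\,\big(\log L+\log(c_{\max}/c_{\min})\big)$$

*expected calls.*

*Proof* We may assume $\|d\|=1$. Add surplus columns $-e_k$ of cost $0$ and artificial columns $e_k$ of cost $2c_{\max}$. No optimal solution uses the latter, since each can be dropped or replaced by a cheaper column covering its row.

Put $\rho:=c_{\min}/(2m\Delta)$. For $u\in U$ let

$$v(u):=\max\{u-c_{\min}\mathbf 1,\,0\}+\rho\mathbf 1 ,$$

the maximum being taken componentwise.

We claim that $v(u)+\rho\mathbb B\subset U$. Any point $u'$ of this cube is nonnegative. Take a nonnegative column $A_i$. If $u_k\ge c_{\min}$ for some $k$ in its support, then $u'A_i\le uA_i-c_{\min}+2\rho m\Delta\le c_i$. Otherwise $u'A_i\le2\rho m\Delta\le c_i$. This proves the claim.

Run the ellipsoid procedure of Step 2 for $\tilde d$, starting from a ball containing $C$. Argue as in Lemma 5.1, with the Slater point $v(0)$. After $\operatorname{poly}(m,\Delta)\log(2c_{\max}/c_{\min})$ calls we obtain $\hat u\in U$ with $(u^*-\hat u)\tilde d\le\rho/\Gamma_0$. By Lemma 3.2, $\|\hat u-u^*\|\le\rho$.

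Now take $u^0:=v(\hat u)$ and $\kappa:=2m\Delta+2$, and replace $C$ by $C\cap(u^0+\kappa\rho\mathbb B)$. Then (1.4) holds. Since $\|u^0-u^*\|<\kappa\rho$, the new faces are slack at $u^*$. The new data have $\operatorname{poly}(m,\Delta,L)$ bits.

Apply Theorem 6.1 with right-hand side $\tilde d$. All basic variables are positive, so the optimal basis uses no new face. It is therefore optimal for the original box, and by Lemma 3.2(1) also for $d$. □

For linear objectives on 0/1 sets, augmentation is known to be equivalent to optimization [16]. Here is an analogue for arbitrary objectives, for which bisection on the value needs about $L$ calls.

**Corollary 6.4** *Let $\emptyset\ne X\subset\{0,1\}^m$, and let $f:X\to[1,2]$ have $L$-bit values. Suppose an oracle, given $v\ge0$ and $t$, delivers some $x\in X$ with $f(x)-vx<t$, together with $f(x)$, or correctly reports that there is none. Then $f$ can be minimized with $\operatorname{poly}(m)\log L$ expected calls.*

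*Proof* Use Theorem 6.3 with columns $(x,1)$ of cost $f(x)$ and $d=(0,\dots,0,1)$. □

## 7 Lower bounds

Again $\eta=0$. An algorithm *succeeds* if it outputs $u\in U$ with $ud\ge z^*-\varepsilon$. It may use unlimited computation and arbitrary query points.

Each hard family is indexed by digits $b_1,\dots,b_n$, and the oracle delivers the first violated column in a fixed order. A prefix of the digits *settles* a query if all its continuations give the same answer.

**Lemma 7.1** *Suppose that, for each query and each prefix $b_1,\dots,b_{j-1}$, at least half of the values of $b_j$ give a settling prefix. Suppose also that $b_n$ has at least two values, and that no output succeeds on two instances differing only in $b_n$. Then a randomized algorithm making at most $n/8$ calls succeeds with probability at most $5/8$ on some instance.*

*Proof* Draw the digits independently and uniformly. At each query, reveal further digits until the query is settled. This reveals at most two digits on average, and the others remain independent and uniform. By Markov's inequality, $b_n$ is revealed with probability at most $1/4$. If it is not revealed, the output succeeds with probability at most $1/2$. □

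**Theorem 7.2** *Each family below satisfies the assumptions of Sect. 1 with $\eta=0$. A randomized algorithm that succeeds with probability $2/3$ on all its instances needs the stated number of calls in the worst case.*

1. *For $m\ge3$ and $1\le n\le2^{m-2}$: covering problems with 0/1 columns, costs in $[2,4]$, $\kappa=8m$ and $\varepsilon=2^{-8^n}$, needing more than $n/8=\frac1{24}\log\log(1/\varepsilon)$ calls.*
2. *For $M=2^k$, $k\ge1$: problems with $m=3k+7$, $\Delta=2$, $\kappa=O(M^4)$ and $\log(1/\varepsilon)=M(k+6)$, needing more than $(M-1)/8$ calls.*
3. *For the same $M$: problems with $m=2$, $\Delta=2M$, $\kappa=8$ and $\log(1/\varepsilon)=O(Mk)$, needing more than $(M-1)/8$ calls.*

*Proof* (1) Write $u=(v,t_1,t_2)\in C:=[0,4]^m$ and maximize $t_1+t_2$. Fix distinct $x^1,\dots,x^n\in\{0,1\}^{m-2}$. For digits in $\{1,2,3,4\}$ put

$$E_j:=\sum_{l\le j}b_l8^{n-l},\qquad\pi_j:=\varepsilon2^{E_j}\le\tfrac12 .$$

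After the box, the constraints are, in order,

$$v\mathbf 1+t_1\le2,\qquad v\mathbf 1+t_2\le2,\qquad vx^j+t_1+t_2\le4-\pi_j\quad(j=1,\dots,n).$$

Condition (1.4) holds with $\rho=1/(2m)$ and $u^0=\rho\mathbf 1$. The optimal value is $4-\pi_n$, and changing $b_n$ changes it by at least $2\varepsilon$.

Only queries in $C$ that satisfy the first two constraints need attention. Let $a_1,a_2\ge0$ be their slacks. Constraint $j$ is violated exactly when

$$\pi_j>a_1+a_2+v(2\cdot\mathbf 1-x^j).$$

The right side lies in $[S,2S]$, where $S:=a_1+a_2+v\mathbf 1$. Write $S=\varepsilon2^\theta$, allowing $\theta=-\infty$.

If $E_j>\theta+1$, constraint $j$ is violated. If $E_j+8^{n-j}\le\theta$, none is violated, because $E_n<E_j+8^{n-j}$. In both cases $b_1,\dots,b_j$ settle the query. Given the earlier digits, the four values of $E_j$ are $8^{n-j}\ge1$ apart, so at most two escape both cases. Lemma 7.1 applies.

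(2) Put $K:=2k+5$. The variables are $w_0,\dots,w_K$ and $v_0,\dots,v_k$, all in $[-2,2]$. We minimize $w_0$. The first constraints are

$$2w_{l+1}\le w_l\quad(0\le l<K),\qquad|v_{l+1}-2v_l|\le w_K\quad(0\le l<k). \tag{7.1}$$

For an integer $0\le a<2M$, let $\langle a,v\rangle$ be the sum of the $v_l$ over the nonzero binary digits of $a$. Put $p:=v_0$. Constraints (7.1) give $w_0\ge2^Kw_K\ge0$ and $|v_l-2^lp|\le2^lw_K$. Hence

$$|\langle a,v\rangle-ap|\le\frac{w_0}{16M}. \tag{7.2}$$

Take $n=M-1$ digits in $\{0,1\}$, and put

$$\varepsilon_j:=(64M)^{-j},\qquad z_j:=\sum_{1\le l\le j}b_l\varepsilon_l,\qquad a_j:=2M-1-j .$$

The remaining constraints are, in order,

$$|\langle a_j,v\rangle-a_jz_j|\le w_0+4M\varepsilon_{j+1}\qquad(j=0,\dots,n). \tag{7.3}$$

Let $u^0$ have $v=0$ and $w_l=4^{-l}$, and let $\rho:=4^{-K-1}$. At $u^0$ the slacks in (7.1) are at least $4\rho$, and those in (7.3) are at least $15/16$. So (1.4) holds with $\kappa=3/\rho=O(M^4)$.

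Since $|z_l-z_j|\le2\varepsilon_{j+1}$ for $l>j$, the point $w=0$, $v_l=2^lz_n$ is feasible. The optimal value is thus $0$. Take $\varepsilon:=\varepsilon_M$. By (7.2) and the last constraint in (7.3), a successful output has $|p-z_n|\le6\varepsilon<\varepsilon_n/2$. It cannot succeed for both values of $b_n$.

Suppose a query satisfies (7.1) and constraint $j$ of (7.3), but violates constraint $l>j$. Put $D:=|p-z_j|$. By (7.2),

$$a_jD-4M\varepsilon_{j+1}\le\Big(1+\frac1{16M}\Big)w_0,\qquad\Big(1-\frac1{16M}\Big)w_0<a_l(D+2\varepsilon_{j+1}).$$

Eliminate $w_0$ and use $(1+\frac1{4M})a_l\le a_j-\frac12$. This gives

$$a_jD-4M\varepsilon_{j+1}\le(a_j-\tfrac12)(D+2\varepsilon_{j+1}),$$

so $D\le16M\varepsilon_{j+1}=\varepsilon_j/4$.

Thus $b_1,\dots,b_j$ settle the query whenever $|p-z_j|>\varepsilon_j/4$. The two values of $z_j$ differ by $\varepsilon_j$, so this holds for at least one of them. Lemma 7.1 applies again.

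(3) Keep only two variables $(p,w)\in[-2,2]\times[0,2]$. Minimize $w$ subject to

$$|a_j(p-z_j)|\le Mw+4M\varepsilon_{j+1}\qquad(j=0,\dots,n).$$

Condition (1.4) holds with $u^0=(0,1)$, $\rho=1/4$ and $\kappa=8$. The argument of (2) applies with $w_0:=Mw$ and $\varepsilon:=\varepsilon_M/M$. □

In part (1) the costs have $L=O(8^n)$ bits. So the factor $\log L$ in Sect. 6 is needed until it becomes exponential in $m$. In particular, no number of calls polynomial in $m$ alone suffices with a separation oracle, even for well-centered 0/1 covering problems.

In parts (2) and (3), $\log\log(1/\varepsilon)=O(k)$. They show that the factor in front of the double logarithm must grow as a power of $\kappa$ and as a power of $\Delta$. The best exponents of $m$, $\Delta$ and $\kappa$ remain open.
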